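# Multi-HFL: The Worst-Case Price of Restricted Device–Gateway Association in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical Federated Learning (FL), a device can often reach several gateways, and frameworks such as Async-HFL devote a module to choosing among them. We determine how much training time can depend on this freedom. We compare the best protocol in which each of $N$ devices is confined to $r$ gateways, chosen before training, with the best unrestricted protocol. Our model has exact gradients, arbitrary non-iid data, bandwidth-limited gateways, independent link latencies with known laws, and free backhaul and handovers.

For regularized smooth convex losses with condition number $\kappa$, the largest ratio of the two minimax training times, over all networks, is
$$\min\left\{\kappa^{1/(4r-2)},\ \max(N,N^2/\kappa)^{1/(4r)}\right\}$$
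up to factors polynomial in $r$ and $\log N$. For fixed $r$ and $\kappa\ge N\log^2N$, it is $\Theta(N^{1/(4r)})$ with no logarithmic gap. Thus the best fixed association can lose a factor $\tilde\Theta(N^{1/3})$ even in a network that never changes, and it never loses more. With $\lceil\log N\rceil$ gateways per device, the loss is polylogarithmic.

The same law holds for mean-square smooth nonconvex losses, with $\sqrt\kappa$ replaced by the iteration count of gradient descent. For convex losses at sufficiently high accuracy, the lower bound persists when the gateways are chosen adaptively.

## 1 Introduction

FL trains a shared model on data that stay on edge devices [2]. In Internet-of-Things (IoT) deployments, the devices reach the cloud through gateways, and a device is often in range of several of them. Yu et al. [1] treat this choice as part of the learning problem. Their framework, Async-HFL, uses one integer program to select devices and another to recompute the device–gateway association, with the aim of reducing wall-clock time.

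Their convergence theorem involves neither program. It leaves open how much time association can save, and whether a device should ever change gateways when the network itself does not change. An answer must account for the four challenges identified in [1]:

- **(C1) Data heterogeneity.** Information needed for progress may sit on a small, unknown group of devices.
- **(C2) System heterogeneity.** A low-latency gateway may have little bandwidth, and a high-bandwidth gateway may be slow.
- **(C3) Stragglers.** Replies may be late or lost.
- **(C4) Scalability.** Devices compete for gateways, so their associations are coupled.

In this paper, we answer both questions in the minimax sense. We assume exact gradients, independent latencies with known laws, and free backhaul and handovers. The losses are either regularized smooth convex or mean-square smooth nonconvex. The reason association matters is that fast training needs rough gradient estimates often and accurate ones occasionally. The best association for one accuracy can be poor for another.

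Within this model, our contributions are as follows:

- We determine the worst-case cost of confining each device to $r$ preselected gateways, up to factors polynomial in $r$ and $\log N$. For fixed $r$ and ill-conditioned problems, the cost is $\Theta(N^{1/(4r)})$. The worst case already occurs with deterministic latencies.
- We give a protocol, *Multi-HFL*, that attains the upper bound on every network. It uses one association per time scale, and its schedule does not depend on the data.
- We prove a lower bound on training time for every network. It covers randomized protocols with bounded queries in high dimension, including local training and gradient-based device selection.
- For convex losses at high accuracy, we show that choosing the $r$ gateways randomly or from the data does not avoid the cost.

**Relationship with other FL research.** Our bounds are worst-case over the local losses. Data similarity, gradient noise and compression are outside their scope.

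Section 2 reviews related work and Section 3 gives the models. Section 4 presents a motivating example. Section 5 states the main theorem and describes Multi-HFL. Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Synchronous FL and finite sums.** Arjevani and Shamir [14] bound the number of rounds in which all devices participate. When one component is queried at a time, the optimal rates are known for convex sums [9, 10, 11] and for mean-square smooth nonconvex sums [12]. These are two special networks in our model.

Our algorithm borrows nested gradient estimators from Zhou, Xu and Gu [13], averaged anchor points from Katyusha [9], and gradient extrapolation from Lan and Zhou [10]. Our lower bounds use chains split across machines [14] and made insensitive to small coordinates [11, 21].

**Asynchronous FL.** Tyurin and Richtárik [15] developed minimax wall-clock complexity for workers of unequal speed. Later work gives an optimal asynchronous method for heterogeneous data [16] and treats finite sums that every worker can access in full [17]. Tyurin [18] characterizes nonconvex stochastic optimization on a given bandwidth-limited graph. These papers do not study the choice of links. Zhang and Jaillet [19] mix proximal terms over several time scales, an idea that we also use.

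**Hierarchical FL.** Following [3], many papers optimize association for a prescribed learning algorithm, using latency, data balance or a convergence upper bound as the objective [1, 4, 5, 6, 7]. The closest in motivation is Liu et al. [8]. They connect clients to several edge servers at once, prove a convergence bound, and report speedups of up to two. We know of no earlier algorithm-independent bound on the cost of restricting association.

| Work | Link-dependent latency or bandwidth | Choice of association | Lower bound over algorithms |
|---|---|---|---|
| Finite sums [11, 12] | no | no | yes |
| Time complexity [18] | yes | no | yes |
| Hierarchical FL [1, 4, 7] | yes | yes | no |
| This paper | yes | yes | yes |

## 3 Background

Throughout, $N\ge2$ and $\log$ is to base two. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C$ denotes a sufficiently large absolute constant.

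### 3.1 Learning Model

Device $i$ holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$. Put $f=\frac1N\sum_if_i$. The objective $F$ satisfies $F(0)-F^*\le\Delta$, where $F^*=\inf F$. We consider two settings.

**(SC)** Here $F=f+\frac\mu2\|\cdot\|^2$, each $f_i$ is convex and $L$-smooth, and $\kappa=L/\mu\ge1$. The goal is $F(\hat x)-F^*\le\epsilon\Delta$, where $\epsilon\le1/10$. Put $\nu=\sqrt\kappa$ and $H=\ln(1/\epsilon)$.

**(NC)** Here $F=f$ and $\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$. The goal is $\|\nabla F(\hat x)\|\le\epsilon$, where $\epsilon^2\le L\Delta$. Put $\nu=L\Delta/\epsilon^2$ and $H=1$.

In both settings, a single machine needs on the order of $H\nu$ gradients of $F$.

### 3.2 System Model

We follow the three-tier model of [1], making its latencies random and its bandwidth constraint explicit in time.

**Rounds.** In a round on link $(i,j)$, the cloud sends a message to device $i$ through gateway $j$. The device evaluates values and gradients of $f_i$ and replies. A device takes part in at most one round at a time, and the cloud may cancel a round. The backhaul, computation at the cloud and gateways, and changing gateways are free.

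**Bandwidth.** Launches through gateway $j$ must be at least $b_j>0$ seconds apart. This *spacing* represents the message size divided by the bandwidth.

**Latency.** Each round on $(i,j)$ has an independent latency $\tau_{ij}\in[b_j,\infty]$, with known law $q_{ij}(c)=\Pr(\tau_{ij}\le c)$. Infinite latency represents a lost reply or a missing link. We assume that every device has a link that replies with positive probability.

**Protocols.** A protocol knows the network and the parameters of Section 3.1. It may use randomness, device memory and arbitrary messages. We require a bound $Q$ on the number of evaluations per round and on the norms of queries and outputs. This bound may be arbitrarily large but must not depend on $d$.

Let $\mathsf T$ be the infimum of the times by which some protocol meets the goal with probability at least $4/5$, on every instance in every dimension. Let $\mathsf T_r$ be the minimum of $\mathsf T$ over all subnetworks in which each device keeps at most $r$ links. Thus $\mathsf T_1$ is the training time of the best fixed association, run with the best algorithm and the best device selection.

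### 3.3 Two Known Results

**Fact 1 (assignment rounding [20]).** Suppose jobs are fractionally assigned to machines with machine-dependent sizes. If every size used and every machine load is at most $s$, then some integral assignment within the same support has all loads at most $2s$.

**Fact 2 (nonconvex chain [21, Lemmas 1–3]).** For each $P$ there is a function $\psi_1(u_1)+\sum_{l=2}^P\psi_l(u_{l-1},u_l)$ with these properties:

- Every term has an $O(1)$-Lipschitz gradient.
- For $l\ge2$, $\psi_l$ and its gradient vanish when $|u_{l-1}|\le1/2$.
- The value at $0$ exceeds the infimum by at most $12P$.
- The gradient has norm greater than $1$ whenever $|u_P|<1$.

## 4 A Motivating Study

The following informal example is made rigorous by Theorem 1. Every device reaches two gateways. The *fast* gateway has latency $1$ and launches one round per second. The *wide* gateway has latency $\sqrt N$ and can serve all devices at once. Take $\kappa$ large and consider the time needed to halve the error.

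With the fast gateway alone, accelerated variance reduction takes about $\sqrt{N\kappa}$ seconds. With the wide gateway alone, accelerated gradient descent takes $\sqrt\kappa$ rounds, again about $\sqrt{N\kappa}$ seconds. Splitting the devices does not help. One gateway receives at least half of them, and the difficult part of the data may lie there.

Now let each device use both gateways. Compute a full gradient through the wide gateway, take $\sqrt N$ variance-reduced steps through the fast one, and repeat. With acceleration, about $(\kappa/\sqrt N)^{1/2}$ repetitions suffice. The time falls to $N^{1/4}\sqrt\kappa$.

## 5 Multi-HFL Design

### 5.1 Overview

For an integer $r\ge1$, define
$$\bar\nu=\min(\nu,\sqrt N),\qquad \lambda=\min\left\{\nu^{1/(2r-1)},\ (N/\bar\nu)^{1/(2r)}\right\}.$$
Put $\chi=1$ if $\nu\ge\sqrt N\log N$, and $\chi=\log N$ otherwise.

**Theorem 1 (price of restricted association).** *Consider the model of Section 3, in setting (SC) or (NC).*

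*(a) Every network satisfies $\mathsf T_r\lesssim r^2\chi^2\lambda\,\mathsf T$.*

*(b) For all $N,\nu,r$, some network with $r+1$ gateways and deterministic latencies satisfies $\mathsf T_r\gtrsim\lambda\,\mathsf T/(r^3\chi^2)$.*

*(c) In (SC), suppose $\ln(1/\epsilon)\ge C\chi N\log(r+1)$. Then the lower bound in (b) holds for every protocol in which no device uses more than $r$ gateways, even if they are chosen randomly or adaptively. For $r=1$ and $\kappa\ge N\log^2N$, a two-gateway network with lossy links gives the same conclusion whenever $\epsilon\le N^{-C}$.*

Multi-HFL first measures how long the network needs to hear from groups of different sizes (Section 5.2). It then builds one association and one selection rule for each size (Section 5.3). Finally, it combines the resulting gradient estimates (Section 5.4).

### 5.2 Response Profile

An *attempt* is a triple $a=(i,j,c)$ with timeout $c\in\{b_j,2b_j,4b_j,\dots\}$. It succeeds with probability $q_a=q_{ij}(c)$.

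A *plan* gives each attempt a weight $w_a\ge0$, its expected number of uses. The *load* of a device is $\sum w_ac$ over its attempts. The load of gateway $j$ is $\sum w_ab_j$ over its attempts. The *yield* of device $i$ is $R_i=\sum w_aq_a$ over its attempts. A plan has *length* $s$ if all loads and all timeouts used are at most $s$.

Let $T_m$ be the least length of a plan in which every set of $m$ devices has total yield at least $1$. For a given length, this is a finite linear feasibility problem, and the least length is attained. Clearly $T_1\ge\dots\ge T_N>0$.

The *response profile* is $T(y)=T_{\lceil N/y^2\rceil}$ for $y\ge1$. We summarize it by
$$\Lambda=\max_{y\ge1}\frac{T(y)}{\min(y,\nu)}=\max\left\{\frac{T_1}\nu,\ \max_mT_m\sqrt{\frac mN}\right\},\qquad \Lambda^+=\Bigg(\sum_{k\ge0}\sqrt{\frac{T(2^k)}{2^k}}\Bigg)^2.$$
Since $T(y)=T_1$ for $y\ge\sqrt N$, we have $\Lambda^+\lesssim\Lambda\log^2N$.

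### 5.3 Device Selection and Device–Gateway Association

Put $k_0=\lceil\frac12\log N\rceil$ and $m_k=\lceil N/4^k\rceil$. Then $m_{k_0}=1$, and $m_k\le4N/4^k$ for $k\le k_0$.

**Association.** At a single scale, one gateway per device is enough.

**Lemma 1.** *For $0\le k\le k_0$ there are a set $E_k$ of fewer than $N/4^k$ devices and a plan $P_k$ as follows. Every device outside $E_k$ uses a single attempt and has yield exactly $1/m_k$. All timeouts are at most $T(2^k)$, and all loads are at most $4T(2^k)$.*

Note that $E_{k_0}=\emptyset$, and put $E_k=\emptyset$ for $k>k_0$. Let $k(i)$ be the least $k\ge0$ such that $i\notin E_l$ for all $l\ge k$. Then
$$|\{i:k(i)>k\}|\le\tfrac43N4^{-k}.\tag{1}$$

**Selection.** Each gateway samples its devices according to $P_k$. We call the resulting procedure a *poll*.

**Lemma 2.** *Suppose device $i$ can compute a vector $d_i$ in one round. For each $k\ge0$, a procedure $\mathrm{Poll}_k$ returns $\hat d$ with*
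$$\mathbb E\hat d=\frac1N\sum_{i\notin E_k}d_i,\qquad \mathbb E\|\hat d-\mathbb E\hat d\|^2\le\frac{4}{4^k}\cdot\frac1N\sum_{i\notin E_k}\|d_i\|^2.$$
*It takes time $O(s_k)$, where $s_k=T(2^k)\,(1+\max(0,k-k_0))$. The exact average of all $d_i$ can be obtained in expected time $O(T_1\log N)$.*

**Restricting to $r$ gateways.** The association built for one scale can be reused at nearby scales.

**Lemma 3.** *For any $y_1,\dots,y_r\in[1,\sqrt N]$, some subnetwork with at most $r$ links per device has a profile $T'$ satisfying*
$$T'(y)\le128\,\Lambda\min(y_l,\nu)\max(1,y/y_l)^2\qquad\text{for all }y\ge1\text{ and all }l.$$

For Theorem 1(a), we run Multi-HFL on this subnetwork with geometrically spaced scales $y_l$.

### 5.4 Multi-Scale FL Algorithm

Let $K=\lfloor\log\nu\rfloor$. We use levels $0,\dots,K$. At level $K$ we replace the poll by exact averaging and increase $s_K$ by $T_1\log N$.

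Let $h_k$ be the largest power of two not exceeding $\sqrt{2^ks_k/s_0}$, so that $1=h_0\le\dots\le h_K$. Put
$$M=\sum_{k=0}^K2^{-k}h_k,\qquad\sigma=11\nu.$$
An *epoch* has $n$ steps, where $n$ is the least multiple of $h_K$ that is at least $160\nu M$. Level $k$ divides the epoch into consecutive blocks of $h_k$ steps. The blocks of different levels are nested.

For a sequence $u_t$, the *anchor* $\tilde u_{k,t}$ is its mean over the level-$k$ block preceding the block of $t$. In the first block the anchor is $u_0$. Finally, let $\mathcal C_k=\{i:\min(k(i),K)=k\}$.

> **Algorithm 1: one epoch of Multi-HFL in (SC).** Given $x_0$, set $z_0=x_0$. For $t=1,\dots,n$:
>
> 1. For each level $k$ whose block starts at $t$, refresh two vectors.
>    - If $k<K$, let $p_k$ be $\mathrm{Poll}_k$ of $\mathbf 1[k(i)\le k]\,(\nabla f_i(\tilde z_{k,t})-\nabla f_i(\tilde z_{k+1,t}))$. At level $K$, let $p_K=\nabla f(\tilde z_{K,t})$.
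>    - In the first block, let $\hat e_k=0$. Otherwise draw $t'$ uniformly from the preceding block, and let $\hat e_k$ be $\mathrm{Poll}_k$ of $\mathbf 1[i\in\mathcal C_k]\,(\nabla f_i(z_{t'})-\nabla f_i(\tilde z_{k,t'}))$.
> 2. Set $g_t=\sum_k(p_k+\hat e_k)$.
> 3. Solve for $x_t$ and then $z_t$:
> $$x_t+\sigma\sum_k2^{-k}(x_t-\tilde x_{k,t})=-\frac{g_t}\mu,\qquad z_t+\sigma\sum_k2^{-k}(z_t-\tilde z_{k,t})=x_t.$$
>
> Return $\frac1n\sum_tz_t$.

Devices in $\mathcal C_k$ are not used at levels below $k$. The term $\hat e_k$ corrects, one block later, the error caused by their stale gradients. We run $\lceil\log(10/\epsilon)\rceil$ consecutive epochs, starting from $0$.

In (NC), we run one simpler epoch from $x_1=0$. Let $x_{k,t}$ be the iterate at the first step of the level-$k$ block containing $t$. At the start of each block, let $p_k$ be $\mathrm{Poll}_k$ of $\nabla f_i(x_{k,t})-\nabla f_i(x_{k+1,t})$ if $k<K$, and let $p_K=\nabla f(x_{K,t})$. Set $g_t=\sum_kp_k$ and $x_{t+1}=x_t-g_t/(8ML)$. Return a uniformly random one of $x_1,\dots,x_n$.

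In both cases the polls run one after another. Each round sends at most two models and returns one vector.

**Convergence Analysis.**

**Theorem 2.** *On every network of Section 3.2, in (SC) or (NC), Multi-HFL meets the goal with probability at least $4/5$ within time $O\big(H(\nu\Lambda^++T_1\log N)\big)$.*

## 6 Evaluation

Our evaluation is theoretical, and we report no experiments.

### 6.1 Comparison with All Protocols

**Theorem 3.** *On every network of Section 3.2, in (SC) or (NC), we have $\mathsf T\gtrsim H\nu\Lambda/\chi$.*

Multi-HFL is therefore optimal up to a polylogarithmic factor in $N$. In this model, selection rules that inspect gradients, such as the learning utility of [1], can improve the worst case by at most that factor.

### 6.2 Worst-Case Networks

The network in Theorem 1(b) extends Section 4. It has gateways $0,\dots,r$, each reachable by every device, with
$$\tau_{ij}=\lambda^{2j},\qquad b_j=\lambda^{-2j}\ \ (j<r),\qquad b_r=1/N.\tag{2}$$
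Each gateway serves a different range of scales. If every device must give up a gateway, then a large group loses one of these ranges.

The table gives the price in (SC), omitting factors polynomial in $r$ and $\log N$.

| Gateways per device | Price for $\kappa\ge N$ | Largest price over $\kappa$ | Attained at |
|---|---|---|---|
| $1$ | $N^{1/4}$ | $N^{1/3}$ | $\kappa=N^{2/3}$ |
| $2$ | $N^{1/8}$ | $N^{1/7}$ | $\kappa=N^{6/7}$ |
| $r$ | $N^{1/(4r)}$ | $N^{1/(4r-1)}$ | $\kappa=N^{(4r-2)/(4r-1)}$ |

## 7 Conclusion

In our model, changing the device–gateway association can reduce training time polynomially even when no link ever fails or changes. Theorem 1 gives the worst-case exponent for every number of gateways per device and every condition number.

Three questions remain open. Our bounds differ by powers of $r$, and also by logarithms when $\nu<\sqrt N\log N$. The lower bound for randomly or adaptively chosen gateways is proved only in (SC) at high accuracy. Finally, we restrict how many gateways a device uses, and we do not determine how often it must switch.

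## Appendix A: Proofs of Lemmas 1–3

### A.1 One association per scale

Write $m=m_k$ and $s=T_m=T(2^k)$, and take a plan attaining $T_m$. Let $E_k=\{i:R_i<1/m\}$. Every $m$ devices have total yield at least $1$, so $|E_k|\le m-1<N/4^k$.

For $i\notin E_k$, the numbers $\pi_a=w_aq_a/R_i$ form a distribution on its attempts. For $q_a>0$, let $v_a=1/(mq_a)$. This is the weight at which attempt $a$ alone has yield $1/m$.

Since $\pi_av_a\le w_a$, the mean of $v_ac$ under $\pi$ is at most $s$. Condition $\pi$ on the event $v_ac\le2s$, which has probability at least $1/2$.

This gives a fractional assignment of devices to gateways, with sizes $v_ab_j\le v_ac\le2s$ and loads at most $2s$. If several remaining attempts use the same link, move their mass to the one with the smallest $v_a$. Fact 1 now chooses one attempt per device with gateway loads at most $4s$. Giving it weight $v_a$ proves Lemma 1. ∎

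### A.2 Polls

We first note how to schedule a list of rounds. Reserve a device for the whole timeout of each round, and launch a pending round as soon as its device and gateway are both free. A round waits only while one of these two is busy. So the list finishes within the largest device load plus the largest gateway load.

*Case $k\le k_0$.* Each gateway lays out the weights of its devices in $P_k$ as consecutive intervals starting at $0$. It draws an independent uniform point in each unit cell that meets these intervals. Each point in the interval of device $i$ gives that device one round.

A device of weight $w$ receives at most $w+2$ rounds. A gateway launches at most one more round than its total weight. The poll therefore takes time $O(T(2^k))$.

Let $\hat d$ be $m_k/N$ times the sum of all replies. Each $i\notin E_k$ replies $1/m_k$ times in expectation, which gives the stated mean. The cells contribute independently. Bounding each variance by a second moment gives
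$$\mathbb E\|\hat d-\mathbb E\hat d\|^2\le\frac{m_k}{N^2}\sum_{i\notin E_k}\|d_i\|^2,$$
and $m_k/N\le4\cdot4^{-k}$.

*Case $k>k_0$.* In $P_{k_0}$, each device has weight $w=1/q_a\ge1$. For an integer $p\ge1$, give it $\lceil pw\rceil\le2pw$ rounds. This takes time $O(pT_1)$. Devices remain unheard independently, each with probability at most $e^{-p}$.

Count each heard device once, and divide its vector by $N$ times its probability of being heard. The sum is unbiased, with variance at most $(e^p-1)^{-1}N^{-2}\sum_i\|d_i\|^2$. For $p=2(k-k_0)$ we have $(e^p-1)^{-1}\le4^{k_0-k}\le4N\cdot4^{-k}$, as required.

For the exact average, repeat this procedure with $p=1$ until every device has replied. The expected number of repetitions is at most $\sum_{t\ge0}\min(1,Ne^{-t})\le\ln N+3$. This proves Lemma 2. ∎

### A.3 Keeping $r$ links

Let $\bar T(y)=\Lambda\min(y,\nu)\ge T(y)$. This function is nondecreasing, and $\bar T(y)/y$ is nonincreasing. Put $k_l=\lceil\log y_l\rceil\le k_0$. For each $l$, device $i$ keeps the link that it uses in $P_{\max(k_l,k(i))}$.

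Fix $l$ and $y$. We may assume $y\le\sqrt N$, since $T'$ is constant from there on. Put $m=\lceil N/y^2\rceil$ and $k=\lceil\log y\rceil+1$. By (1), at most $m/3$ devices have $k(i)>k$.

Give every other device its attempt from $P_{k'}$, where $k'=\max(k_l,k(i))$, with the weight multiplied by $2m_{k'}/m\le8y^24^{-k'}$. Its yield becomes $2/m$. Hence every $m$ devices have total yield at least $1$.

All timeouts are at most $\bar T(\max(2^{k_l},4y))\le4\bar T(y_l)\max(1,y/y_l)$. All loads are at most
$$\sum_{k'\ge k_l}8y^24^{-k'}\cdot4\bar T(2^{k'})\le64\,(y/2^{k_l})^2\,\bar T(2^{k_l})\le128\,(y/y_l)^2\,\bar T(y_l).$$
This proves Lemma 3. ∎

## Appendix B: Proof of Theorem 2

We analyze one epoch in (SC), then the epoch in (NC), and finally the running time.

### B.1 Mixing steps

For a convex differentiable $\phi$, write $D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. Let $\tilde u_{k,n+1}$ denote the mean over the last level-$k$ block.

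**Lemma 4.** *If $u_t+\sigma\sum_k2^{-k}(u_t-\tilde u_{k,t})=v_t$ for all $t$, then*
$$\sum_t\langle\nabla\phi(u_t),v_t-u_t\rangle\ge\sigma\sum_k2^{-k}\Big[h_k\phi(\tilde u_{k,n+1})+\sum_tD_\phi(\tilde u_{k,t},u_t)\Big]-\sigma M\phi(u_0).$$

*Proof.* Use the identity $\langle\nabla\phi(u),u-\tilde u\rangle=\phi(u)-\phi(\tilde u)+D_\phi(\tilde u,u)$. By Jensen's inequality, the sum of $\phi(u_t)$ over a level-$k$ block is at least $h_k$ times the value of $\phi$ at the next anchor. The function values then telescope over the blocks. ∎

Let $x^*$ minimize $F$, so that $\nabla f(x^*)=-\mu x^*$. Put $\phi_1=\frac\mu2\|\cdot-x^*\|^2$ and $\phi_2=F-F^*\ge\phi_1$. Define
$$V_{k,t}=\frac1N\sum_i\|\nabla f_i(z_t)-\nabla f_i(\tilde z_{k,t})\|^2,\qquad Y=\sum_{k,t}2^{-k}V_{k,t},$$
$$X=\sum_k2^{-k}\Big[h_k\|\tilde x_{k,n+1}-x^*\|^2+\sum_t\|x_t-\tilde x_{k,t}\|^2\Big].$$
Each $f_i$ is convex and $L$-smooth, so $D_{\phi_2}(\tilde z_{k,t},z_t)\ge V_{k,t}/(2L)$. We also have
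$$\langle\nabla\phi_1(x_t),-g_t/\mu-x_t\rangle=\langle\nabla f(x^*)-g_t,x_t-x^*\rangle-2\phi_1(x_t),$$
$$\langle\nabla\phi_2(z_t),x_t-z_t\rangle\le\langle\nabla f(z_t)-\nabla f(x^*),x_t-x^*\rangle+\phi_1(x_t)-\phi_2(z_t).$$
The second line uses strong convexity, in the form $\langle\nabla F(z),z-x^*\rangle\ge\phi_2(z)+\phi_1(z)$, together with $\mu\langle z-x^*,x-x^*\rangle\le\phi_1(z)+\phi_1(x)$.

Apply Lemma 4 to $(x,\phi_1)$ and to $(z,\phi_2)$, and add the results:
$$\sum_t\phi_2(z_t)+\frac{\sigma\mu}2X+\frac\sigma{2L}Y\le2\sigma M\phi_2(x_0)+\mathcal E,\qquad\mathcal E=\sum_t\langle\nabla f(z_t)-g_t,x_t-x^*\rangle.\tag{3}$$

### B.2 Estimation error

**Lemma 5.** $\mathbb E\mathcal E\le11\sqrt{\mathbb EX\,\mathbb EY}$.

*Proof.* Write $p_{k,t}$ and $\hat e_{k,t}$ for the vectors in use at step $t$. Let $\xi_{k,t}$ be $p_{k,t}$ minus its conditional mean at the start of its block. Define
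$$e_{k,t}=\frac1N\sum_{i\in\mathcal C_k}\big(\nabla f_i(z_t)-\nabla f_i(\tilde z_{k,t})\big).$$
For $k<K$, all vectors polled at level $k$ vanish on $E_k$, so the polls are unbiased. The conditional means of the $p_{k,t}$ telescope to $\frac1N\sum_k\sum_{i\in\mathcal C_k}\nabla f_i(\tilde z_{k,t})$. Hence
$$\nabla f(z_t)-g_t=\sum_k(e_{k,t}-\hat e_{k,t}-\xi_{k,t}).$$

Let $\bar x_{k,t}$ be the mean of $x$ over the level-$k$ block containing $t$, except that $\bar x_{k,t}=x^*$ in the last block.

The anchor $\tilde x_{k,t}$ is known when its block starts, so $\mathbb E\langle\xi_{k,t},\tilde x_{k,t}-x^*\rangle=0$. After the first block, the conditional mean of $\hat e_{k,t}$ is the mean of $e_{k,\cdot}$ over the preceding block. On that block, $\bar x_{k,\cdot}$ equals $\tilde x_{k,t}$. Therefore
$$\mathbb E\sum_t\langle\hat e_{k,t},\tilde x_{k,t}-x^*\rangle=\mathbb E\sum_t\langle e_{k,t},\bar x_{k,t}-x^*\rangle.$$
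It follows that
$$\mathbb E\mathcal E=\mathbb E\sum_{k,t}\Big[\langle e_{k,t},x_t-\bar x_{k,t}\rangle-\langle\hat e_{k,t}+\xi_{k,t},x_t-\tilde x_{k,t}\rangle\Big].\tag{4}$$

A block mean minimizes the sum of squared distances over its block. In the last block, replacing the mean by $x^*$ adds $h_k\|\tilde x_{k,n+1}-x^*\|^2$. Thus
$$\sum_{k,t}2^{-k}\|x_t-\bar x_{k,t}\|^2\le X,\qquad\sum_{k,t}2^{-k}\|x_t-\tilde x_{k,t}\|^2\le X.$$

By (1), $|\mathcal C_k|\le6N4^{-k}$. Cauchy–Schwarz and Lemma 2 give
$$\|e_{k,t}\|^2\le\frac{6V_{k,t}}{4^k},\qquad\sum_t\mathbb E\|\hat e_{k,t}\|^2\le\frac{10}{4^k}\sum_t\mathbb EV_{k,t},\qquad\mathbb E\|\xi_{k,t}\|^2\le\frac8{4^k}\mathbb E(V_{k,t}+V_{k+1,t}).$$
The last bound is for $k<K$, and $\xi_{K,t}=0$.

Multiplying by $2^k$ and summing gives at most $6\,\mathbb EY$, $10\,\mathbb EY$ and $24\,\mathbb EY$, respectively. Apply Cauchy–Schwarz to (4), and use $\sqrt6+\sqrt{10}+\sqrt{24}<11$. ∎

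Since $\sigma=11\sqrt{L/\mu}$, we have $\frac{\sigma\mu}2\mathbb EX+\frac\sigma{2L}\mathbb EY\ge11\sqrt{\mathbb EX\,\mathbb EY}$. By (3) and convexity, the output of an epoch has expected gap at most $22\nu M\phi_2(x_0)/n\le\phi_2(x_0)/2$. After all epochs, the expected gap is at most $\epsilon\Delta/10$.

### B.3 Nonconvex steps

Let $\gamma=1/(8ML)$ and $G^2=\mathbb E\sum_t\|g_t\|^2$. The squared bias of a poll, relative to the full average, is at most $|E_k|N^{-2}\sum_{i\in E_k}\|d_i\|^2$. With Lemma 2, this gives for $k<K$
$$\mathbb E\|p_{k,t}-\nabla f(x_{k,t})+\nabla f(x_{k+1,t})\|^2\le4\cdot4^{-k}L^2\,\mathbb E\|x_{k,t}-x_{k+1,t}\|^2.$$
The two iterates lie in one block of length $h_{k+1}$. Hence $\mathbb E\sum_t\|x_{k,t}-x_{k+1,t}\|^2\le h_{k+1}^2\gamma^2G^2$.

Since $x_{0,t}=x_t$, telescoping over the levels and using Minkowski's inequality gives
$$\Big(\mathbb E\sum_t\|g_t-\nabla F(x_t)\|^2\Big)^{1/2}\le\sum_{k<K}2^{1-k}h_{k+1}L\gamma G\le4ML\gamma G=G/2.$$
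The function $F$ is $L$-smooth, so
$$F(x_{t+1})\le F(x_t)-\tfrac\gamma2\|\nabla F(x_t)\|^2-\tfrac\gamma2(1-L\gamma)\|g_t\|^2+\tfrac\gamma2\|g_t-\nabla F(x_t)\|^2.$$
Sum over $t$ and use $L\gamma\le1/8$. The output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le16ML\Delta/n\le\epsilon^2/10$.

### B.4 Completing the proof

Put $\Sigma=\sum_{k\le K}\sqrt{s_k/2^k}$. The choice of $h_k$ gives
$$M\le\Sigma/\sqrt{s_0},\qquad\sum_ks_k/h_k\le2\sqrt{s_0}\,\Sigma.$$
Also $h_K\le2^KM\le\nu M$, so $n\le161\nu M$. An epoch therefore takes expected time $O(n\sum_ks_k/h_k)=O(\nu\Sigma^2)$.

Apart from the increase in $s_K$, the terms of $\Sigma$ with $k\ge k_0$ sum to $O(\sqrt{T_1/2^{k_0}})$. Since $\nu<2^{K+1}$, we obtain $\nu\Sigma^2\lesssim\nu\Lambda^++T_1\log N$.

There are $O(H)$ epochs. By Markov's inequality, the accuracy goal fails with probability at most $1/10$. The time exceeds ten times its mean with probability at most $1/10$.

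Finally, the number of steps, the poll weights and $\|\nabla F(0)\|$ are bounded independently of $d$. By smoothness, so are all queries and the output. ∎

## Appendix C: Proof of Theorem 3

### C.1 Hiding a group of devices

**Lemma 6.** *For each $m$ there is a random set $Z$ of $m$ devices with the following property. For any adaptive randomized schedule independent of $Z$, the probability that a round on a device of $Z$ is launched and completed within a given window of length $s=T_m/20$ is at most $1/2$.*

*Proof.* The plans of length $16s<T_m$ form a polytope, and each gives total yield less than $1$ to some $m$ devices. By the minimax theorem, some law of $Z$ has $\mathbb E\sum_{i\in Z}R_i<1$ for all these plans.

We convert a schedule into a plan, using a truncation as in the analysis of restarts [22]. Consider the $p$-th round launched on $(i,j)$ in the window, and let $\tau$ be its latency. Let $c\le s$ be how long it would run within the window if $\tau$ were infinite. Put $c=0$ if there is no such round.

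Then $c$ is independent of $\tau$. The round occupies its device for $\min(\tau,c)$ seconds of the window, and it completes there only if $\tau\le c$.

Let $\hat c=\min(c,\inf\{t:q_{ij}(t)\ge1/2\})$. Then
$$q_{ij}(c)\le2q_{ij}(\hat c),\qquad\hat c\le2\,\mathbb E[\min(\tau,c)\mid c].$$
Discard rounds with $\hat c<b_j$, since they cannot complete. Round every other $\hat c$ up to an allowed timeout, which at most doubles it. Let $w_a$ be the expected number of rounds of the resulting type $a$.

Timeouts are at most $2s$, and device loads are at most $4s$. A gateway that is used has $b_j\le s$ and at most $s/b_j+1$ launches, so its load is at most $2s$.

Thus $w$ is a plan of length $4s$, and device $i$ completes a round with probability at most $2R_i$. The plan $4w$ has length $16s$, so $\mathbb E\sum_{i\in Z}2R_i<1/2$. ∎

### C.2 Progress along a chain

Fix $m,n\ge1$ and $\delta>0$, and put $P=6n$. A *chain* consists of differentiable terms $\psi_1(u_1)$ and $\psi_l(u_{l-1},u_l)$ for $2\le l\le P$. For $l\ge2$, we require that $\psi_l$ and its gradient vanish when $|u_{l-1}|,|u_l|\le\delta$.

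Fix a set $A$ of $\lfloor N/2\rfloor$ devices, and let $Z_1,\dots,Z_{2n}$ be independent copies of $Z$. Term $l$ is held by the devices in $S_l$, where
$$S_{3k-2}=A,\qquad S_{3k-1}=A^c,\qquad S_{3k}=Z_k.$$
Note that $|S_l|\ge m/3$. Choose a uniformly random injection $\pi:[P]\to[d]$, let $u_l$ be coordinate $\pi(l)$ of $x$, and set
$$f_i=\sum_{l:\,i\in S_l}\frac N{|S_l|}\psi_l,\qquad\text{so that}\qquad f=\sum_l\psi_l.$$

**Lemma 7.** *For any protocol and any fixed time at most $nT_m/80$, the probability that the output has $|u_l|>\delta$ for some $l>3n$ is at most $e^{-n/8}+o(1)$ as $d\to\infty$.*

*Proof.* The number of rounds is bounded independently of $d$. We may assume that the cloud holds all random seeds. We may also assume that devices have no memory, since the cloud can resend past messages for replay.

*An ideal run.* Maintain a *frontier* $p$, initially $0$. When a round is launched on device $i$, its *reach* is the largest $p'\ge p$ such that $i$ holds all the terms $p+1,\dots,p'$. Answer its queries using only the terms $l\le p'$ of $f_i$. When it completes, raise the frontier to $p'$ if that is larger.

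The omitted terms have $l\ge p'+2$, so they involve only coordinates beyond $p'$. The real and ideal runs therefore agree unless some ideal query has $|u_l|>\delta$ for an $l>p'$.

Fix everything except $\pi$. The event that a given round has reach $p'$, and its queries on that event, depend only on $\pi(1),\dots,\pi(p')$. A query has at most $Q^2/\delta^2$ coordinates of magnitude above $\delta$. So it causes a disagreement with probability at most $PQ^2/(\delta^2(d-P))$.

The same argument applies to the output and the final frontier. With probability $1-o(1)$, the runs agree and the output has $|u_l|\le\delta$ beyond the frontier.

*Speed of the frontier.* Let $t_k$ be the first time that the ideal frontier is at least $3k$, with $t_0=0$. No device holds both term $3k-2$ and term $3k-1$. Hence rounds launched before $t_{k-1}$ have reach at most $3k-2$, and the history up to $t_{k-1}$ is independent of $Z_k$.

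From $t_{k-1}$ on, compare with the run in which nobody holds term $3k$. That run is independent of $Z_k$, and its frontier stays below $3k$. The two runs agree until a newly launched round completes on a device of $Z_k$.

By Lemma 6, conditionally on the past, $t_k-t_{k-1}>T_m/20$ with probability at least $1/2$. We count this event as occurring if $t_{k-1}=\infty$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-n/8}$ it occurs for more than $n/4$ of the indices $k\le n$. In that case $t_n>nT_m/80$. ∎

### C.3 Completing the proof

**A basic bound.** We first show that $\mathsf T\ge T_1/20$. Give every device the loss $0$ in (SC), or $\frac L2\|x\|^2$ in (NC). Draw one device from Lemma 6 with $m=1$. Add to its loss a linear term with a random sign, scaled so that $F(0)-F^*=\Delta$.

No point meets the goal for both signs. With probability at least $1/2$, the chosen device has not replied by time $T_1/20$. So the protocol fails with probability at least $1/4$.

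**Setting (SC).** Fix $m$ and put $\theta=Lm/(12N)$. Define $\vartheta>0$ by $2(\cosh\vartheta-1)=\mu/\theta$. Then
$$\vartheta\le\sqrt{12N/m}\,/\nu\qquad\text{and}\qquad\vartheta\le\ln(14N).\tag{5}$$
Let $n=\lfloor H/(24\vartheta)\rfloor$, and suppose that $n\ge3$. Use the chain
$$\psi_1=-\alpha u_1,\qquad\psi_l=\frac\theta2\max(0,|u_l-u_{l-1}|-2\delta)^2,$$
with $\alpha>0$. Each $f_i$ is convex. It is $L$-smooth because $N/|S_l|\le3N/m$ and a path Laplacian has norm at most $4$.

For $\delta=0$, the optimality equations show that the minimizer $u_l^*$ is a positive multiple of $\cosh((P+\frac12-l)\vartheta)$. Summing these equations gives $\alpha=\mu\sum_lu_l^*$. Hence
$$F(0)-F^*=\tfrac12\alpha u_1^*\le\tfrac12\mu P(u_1^*)^2,\qquad u_P^*\ge e^{-P\vartheta}u_1^*.$$
By strong convexity, a point with $u_l=0$ for all $l>P/2$ has gap at least $\frac14\mu P(u_P^*)^2$. This is at least $\frac12e^{-12n\vartheta}\ge\frac12\sqrt\epsilon$ times the initial gap.

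Choose $\alpha$ so that the initial gap is $0.9\Delta$. The minimizer and minimum are continuous in $\delta$. So for small $\delta>0$, the initial gap is at most $\Delta$ and
$$|u_l|\le\delta\ \text{ for all }l>3n\quad\Longrightarrow\quad F(x)-F^*\ge\sqrt\epsilon\,\Delta/3>\epsilon\Delta.\tag{6}$$

Since $e^{-3/8}<4/5$, Lemma 7 gives $\mathsf T\ge nT_m/80\gtrsim HT_m/\vartheta$. If $n<3$, the basic bound also gives $\mathsf T\gtrsim HT_m/\vartheta$. By (5),
$$\mathsf T\gtrsim H\nu\max_mT_m\sqrt{m/N}\qquad\text{and}\qquad\mathsf T\gtrsim HT_1/\log N.$$
When $\nu\ge\sqrt N$, the maximum in the first bound equals $\Lambda$. This proves the theorem in (SC).

**Setting (NC).** Use the terms $\epsilon\eta\,\psi_l(\cdot/\eta)$ from Fact 2, with $\delta=\eta/2$. Each coordinate occurs in at most two terms, and term $l$ occurs on $|S_l|$ devices with coefficient $N/|S_l|$. Therefore
$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\lesssim\frac Nm\cdot\frac{\epsilon^2}{\eta^2}\|x-x'\|^2.$$
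Take $\eta=C\epsilon\sqrt{N/m}/L$ and $n=\lfloor\Delta/(72\epsilon\eta)\rfloor$. If $n\ge3$, this instance satisfies (NC), and $\|\nabla F\|>\epsilon$ whenever $|u_P|\le\delta$.

Lemma 7, or the basic bound if $n<3$, gives $\mathsf T\gtrsim\nu T_m\sqrt{m/N}$. Together with $\mathsf T\gtrsim T_1$, this proves $\mathsf T\gtrsim\nu\Lambda$. ∎

## Appendix D: Proof of Theorem 1

The definitions give $\lambda\ge1$ and
$$\lambda^{2r-1}\le\bar\nu\le\lambda^{2r}\le N/\bar\nu,\qquad\bar\nu\log N\le\chi\nu.\tag{7}$$
For any $a>0$, summing two geometric series gives
$$\sum_{k:\ a/\lambda\le2^k\le a\lambda}\max(2^k/a,\ a/2^k)^{1/2}\le7\sqrt\lambda.\tag{8}$$
Primes denote the quantities of a subnetwork.

### D.1 The upper bound

Put $a_l=\lambda^{2l-1}$ for $1\le l\le r$. Apply Lemma 3 with $y_l=a_l$, except that we take $y_r=\sqrt N$ if $a_r=\nu$. In either case,
$$T'(y)/y\le128\,\Lambda\max(y/a_l,\ a_l/y)\qquad\text{for all }y\ge1\text{ and all }l.$$

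We also have $T_1'\le128\Lambda\lambda\bar\nu$. If $a_r=\nu$, this follows from $T_1'\le128\Lambda\min(\sqrt N,\nu)$. Otherwise $\lambda^{2r}=N/\bar\nu$, and it follows from $T_1'\le128\Lambda N/a_r$.

The intervals $[a_l/\lambda,a_l\lambda]$ cover $[1,\lambda^{2r}]$, and we apply (8) on each of them. For $y>\lambda^{2r}\ge\bar\nu$, we have $T'(y)/y\le128\Lambda\lambda\bar\nu/y$, which contributes a geometric tail. Hence $\Lambda'^+\lesssim r^2\lambda\Lambda$.

Apply Theorem 2 to the subnetwork and Theorem 3 to the full network:
$$\mathsf T_r\lesssim H\lambda\Lambda(r^2\nu+\bar\nu\log N)\lesssim r^2\chi\lambda\,H\nu\Lambda\lesssim r^2\chi^2\lambda\,\mathsf T.$$
This proves (a).

### D.2 The matching network

Consider the network (2). We may assume $\lambda^2\ge2$, since a restricted protocol cannot beat $\mathsf T$.

*The full network.* Let $m=\lceil N/y^2\rceil$. Give every device weight $1/m$ on gateway $j$, with a timeout in $[\lambda^{2j},2\lambda^{2j})$. This shows
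$$T(y)/y\le2\max(y/\lambda^{2j},\ \lambda^{2j}/y)\quad(j<r),\qquad T(y)\le T_1\le2\lambda^{2r}\le2\lambda\bar\nu.$$
Use (8) for $y\le\lambda^{2r-1}$ and a geometric tail beyond that point. We get $\Lambda^+\lesssim r^2\lambda$. Theorem 2 then gives
$$\mathsf T\lesssim r^2\chi\lambda H\nu.\tag{9}$$

*The subnetworks.* It suffices to consider those in which each device deletes exactly one link. We claim that each has
$$\Lambda'\ge\frac{\lambda^2}{3(r+1)}.\tag{10}$$
Some gateway $j$ is deleted by a set $S$ of at least $N/(r+1)$ devices. In a plan of length $s$, the gateways below $j$ provide total yield at most $s\sum_{l<j}\lambda^{2l}\le2s\lambda^{2j-2}$.

Suppose $j=r$. Giving yield $1$ to every device in $S$ requires
$$T_1'\ge\frac{|S|}{2\lambda^{2r-2}}\ge\frac{\lambda^2\bar\nu}{2(r+1)},$$
by (7). Since $\Lambda'\ge T_1'/\bar\nu$, (10) follows.

Suppose $j<r$. Put $m=\lceil|S|/\lambda^{4j}\rceil$. Then $m\le|S|$, and $m\le2N/\lambda^{4j}$ because $\lambda^{4j}\le N$. If $T_m'\ge\lambda^{2j+2}$, then $T_m'\sqrt{m/N}\ge\lambda^2/\sqrt{r+1}$.

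Otherwise, a plan attaining $T_m'$ gets no yield from the gateways above $j$. By averaging over the $m$-subsets of $S$, it gives $S$ total yield at least $|S|/m$. Thus $|S|/m\le2T_m'\lambda^{2j-2}$, and
$$T_m'\sqrt{m/N}\ge\frac{|S|}{2\lambda^{2j-2}\sqrt{mN}}\ge\frac{\lambda^2}{2\sqrt2\,(r+1)}.$$

This proves (10). Theorem 3 gives $\mathsf T_r\gtrsim H\nu\lambda^2/(r\chi)$, and comparison with (9) proves (b).

### D.3 Adaptively chosen gateways

**Lemma 8.** *In (SC), suppose that in every run of a protocol, all links used lie in one of $J$ given subnetworks. Suppose each of these subnetworks reaches every device and has $\Lambda'\ge\Lambda_*$. If $H\ge C\chi\ln(2J)$, then the protocol needs time $\gtrsim H\nu\Lambda_*/\chi$.*

*Proof.* For each subnetwork, (5) lets us choose $m$ with $T_m'/\vartheta\gtrsim\nu\Lambda_*/\chi$. Build its chain as in Appendix C.3, with $\Delta/J$ in place of $\Delta$. By (5), $\vartheta\lesssim\chi$, so every chain has $n\ge8\ln(2J)$.

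Draw the $J$ instances independently and place them on disjoint blocks of coordinates. Their sum satisfies (SC). Consider any time up to the least of the values $nT_m'/80$. This least value is $\gtrsim H\nu\Lambda_*/\chi$.

Fix one subnetwork and condition on the other blocks. Stop the protocol if it tries to use a link outside this subnetwork. The result is a protocol on the subnetwork for its own chain.

By Lemma 7, the probability that the run stays in this subnetwork and outputs a point with $|u_l|>\delta$ for some $l>3n$ in its block is at most $1/(2J)+o(1)$.

Every run stays in some subnetwork. By a union bound and (6), with probability at least $1/2-o(1)$, some block contributes a gap of at least $\sqrt\epsilon\,\Delta/(3J)$. The assumption on $H$ makes this larger than $\epsilon\Delta$. ∎

Apply Lemma 8 to the $(r+1)^N$ subnetworks of Appendix D.2. With (9) and (10), this proves the first claim in (c).

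For the second claim, take two gateways with spacing $1/N$. A round through gateway $0$ takes one second with probability $1/N$ and is otherwise lost. A round through gateway $1$ always takes $\sqrt N$ seconds.

Giving every device weight $N/m$ on gateway $0$, or weight $1/m$ on gateway $1$, shows that $T(y)\le2\min(y^2,\sqrt N)$. Thus $\Lambda^+\lesssim N^{1/4}$. For $\kappa\ge N\log^2N$, Theorem 2 gives $\mathsf T\lesssim H\nu N^{1/4}$.

Suppose each device uses only one gateway. Then either gateway $0$ is unused, or some device does not use gateway $1$. These cases define $N+1$ subnetworks. The first has $T_N'\ge\sqrt N$, and the others have $T_1'\ge N$. All of them therefore have $\Lambda'\ge\sqrt N$.

For $\epsilon\le N^{-C}$, Lemma 8 shows that the time needed is $\gtrsim H\nu\sqrt N\gtrsim N^{1/4}\,\mathsf T$. ∎
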